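\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\ba{\mathbf{a}}\def\bc{\mathbf{c}}\def\be{\mathbf{e}}\def\bg{\mathbf{g}}
\def\bs{\mathbf{s}}\def\bu{\mathbf{u}}\def\bv{\mathbf{v}}\def\bw{\mathbf{w}}
\def\bx{\mathbf{x}}\def\bz{\mathbf{z}}\def\bth{{\boldsymbol\theta}}
\def\A{\mathbf{A}}\def\bC{\mathbf{C}}\def\bE{\mathbf{E}}\def\bG{\mathbf{G}}
\def\bH{\mathbf{H}}\def\I{\mathbf{I}}\def\M{\mathbf{M}}\def\N{\mathbf{N}}
\def\bP{\mathbf{P}}\def\bR{\mathbf{R}}\def\bS{\mathbf{S}}\def\T{\mathbf{T}}
\def\bU{\mathbf{U}}\def\W{\mathbf{W}}\def\X{\mathbf{X}}\def\Y{\mathbf{Y}}
\def\Z{\mathbf{Z}}\def\bD{\mathbf{\Delta}}
\def\hX{\hat{\mathbf{X}}}\def\tX{\tilde{\mathbf{X}}}
\def\hv{\hat{\mathbf{v}}}\def\tv{\tilde{\mathbf{v}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
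\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\erm}{\epsilon_{\mathrm{ERM}}}

\title{One Round Suffices for\\ Distributed Stochastic Principal Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider estimating the leading eigenvector of a covariance matrix with eigengap $\delta$, when each of $m$ machines holds $n$ i.i.d.\ points in $\reals^d$ of squared norm at most $b$. Garber, Shamir and Srebro reached the centralized error $\tilde O(b^2/(\delta^2mn))$ in one round when $n=\tilde\Omega(mb^2/\delta^2)$, and in $\tilde O(m^{1/4})$ rounds in general. We show that one round suffices for all $m$ and $n$, even if no machine has enough data to locate the eigenvector. Each machine sends the product of its local covariance matrix with one random sign vector. With shared randomness, $d$ bits per machine give expected error $O(b^2/(\delta^2mn))$, with no logarithmic factor. Both this error and this number of bits are optimal in the worst case, even among interactive protocols. We also show that two matrix-vector products per machine match the centralized bound up to a factor $1+o(1)$, and that $O(\log(1/\epsilon))$ products compute the centralized solution to accuracy $\epsilon$ once the pooled sample is large enough.
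\end{abstract}

\section{Introduction}
In the statistical form of Principal Component Analysis (PCA), we observe i.i.d.\ vectors from an unknown distribution $\mathcal D$ on $\reals^d$ and wish to solve
\begin{equation}\label{eq:pca}
\max_{\|\bw\|=1}\bw^\top\X\bw,\qquad \X=\E_{\bx\sim\mathcal D}[\bx\bx^\top].
\end{equation}
The usual estimate is the empirical risk minimizer (ERM), that is, the leading eigenvector of the sample covariance matrix. When the sample is spread over $m$ machines, with $n$ points on each, forming that matrix costs order $d^2$ numbers per machine. We would like the same accuracy at the cost of a few vectors per machine.

Garber, Shamir and Srebro \cite{GSS} gave two algorithms for this task. The first aligns the signs of the local eigenvectors and averages them. It takes one round, but they proved that it has a bias which does not decrease with $m$, so $n$ must grow linearly with $m$. The second uses one machine's covariance matrix to precondition Shift-and-Invert iterations. It works for small $n$, at the price of up to $\tilde O(m^{1/4})$ rounds. Later work extended both approaches to subspaces and sharpened them under further assumptions \cite{FWWZ,BW,CBD,CLLY,HP,LZZ}. To our knowledge, none of it reaches the centralized rate for all $m$, $n$ and eigengaps with even a poly-logarithmic number of vectors per machine.

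We reach it with one vector per machine. Our machines do not try to solve Problem~\eqref{eq:pca} locally. Each reports a different random linear measurement of its covariance matrix, and the central machine estimates the whole of $\X$ in spectral norm. This is possible because two local covariance matrices are within $O(1/\sqrt n)$ of each other in \emph{Frobenius} norm, while the eigenvector only requires accuracy in \emph{spectral} norm. Noise that is spread evenly over a $d\times d$ matrix is smaller by a factor $\sqrt d$ in the second norm than in the first. This pays for sending $d$ numbers in place of $d^2$.

The resulting matrix is also a far better preconditioner than a local covariance matrix. Using it removes the polynomial factor from the number of rounds needed to compute the ERM itself.

\section{Preliminaries}

\subsection{Notation and setting}
The symbol $\|\cdot\|$ stands for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle\cdot,\cdot\rangle$ for the entrywise inner product. Scalar functions act on symmetric matrices through their eigenvalues. For nonzero vectors, $\sin(\bu,\bv)$ is the sine of the angle between the lines they span. It satisfies the triangle inequality, and $\sin^2(\bu,\bv)=1-(\bu^\top\bv)^2$ for unit vectors. The notation $\tilde O$ hides poly-logarithmic factors.

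Our statistical assumptions are those of \cite{GSS}. We have $d\ge2$ and $\|\bx\|^2\le b$ almost surely. The matrix $\X$ has eigenvalues $\lambda_1\ge\lambda_2\ge\dots$, leading unit eigenvector $\bv_1$, and gap $\delta=\lambda_1-\lambda_2>0$. The empirical covariance matrix on machine $i$ is $\hX_i$. The pooled matrix $\hX=\frac1m\sum_i\hX_i$ has leading eigenpair $(\hat\lambda_1,\hv_1)$ and gap $\hat\delta$. Machine 1 outputs an estimate $\bw$, whose error is $\sin^2(\bw,\bv_1)$. The bound $b$ is known, and we rescale to $b=1$ in all algorithms and proofs.

In a round of \cite{GSS}, either machine 1 broadcasts a vector, or each machine sends it one vector: a local eigenvector, or the product of $\hX_i$ with an input vector. Their algorithms use the same input on all machines. Our main algorithm also sends one product per machine, but \emph{the inputs differ between machines}. Each input is described by $O(\log d)$ additional bits, or by none if randomness is shared. Sections \ref{sec:bits} and \ref{sec:lb} allow arbitrary messages and count bits. Section~\ref{sec:common} treats the case in which a common input is mandatory.

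\subsubsection{The centralized benchmark}
The benchmark of \cite{GSS} is their bound on the error of $\hv_1$ at failure probability $p$,
\[
\erm(p)=\frac{32b^2\ln(d/p)}{\delta^2mn}.
\]
We will use three standard facts.

\begin{lemma}[Frobenius concentration]\label{lem:frob}
If $\A$ is the empirical covariance matrix of $N$ samples, then $\E\|\A-\X\|_F^2\le b^2/N$, and $\Pr\big(\|\A-\X\|_F>b(1+t)/\sqrt N\big)\le e^{-t^2}$ for all $t\ge0$.
\end{lemma}
The first claim follows by adding variances. The second is McDiarmid's inequality, since replacing a sample moves $\A$ by at most $\sqrt2b/N$ in Frobenius norm.

\begin{theorem}[Matrix Laplace bound, see \cite{Tropp}]\label{thm:laplace}
Let $\bH_1,\dots,\bH_h$ be i.i.d.\ bounded symmetric $d\times d$ matrices with $\E e^{\bH_1}\preceq\I+\A$. Then $\sum_i\bH_i\preceq h\A+L\I$ with probability at least $1-de^{-L}$.
\end{theorem}
This is the master tail bound \cite[Theorem 3.6]{Tropp}, applied to $\bH_1,\dots,\bH_h,-h\A$, together with $\log\E e^{\bH_1}\preceq\E e^{\bH_1}-\I\preceq\A$.

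\begin{theorem}[Davis--Kahan, see {\cite[Corollary 1]{YWS}}]\label{thm:dk}
Let $\A,\A'$ be symmetric with leading eigenvectors $\bv,\bv'$, and let $\lambda_1(\A)>\lambda_2(\A)$. Then $\sin(\bv,\bv')\le2\|\A-\A'\|/(\lambda_1(\A)-\lambda_2(\A))$.
\end{theorem}

\subsection{Informal overview of new and earlier algorithms}
Table~\ref{tab} compares the guarantees. Throughout, $\Gamma=b^2/(\delta^2n)$. This quantity can be nearly as large as $m$ while $\erm$ is still small.

\begin{table}[h]
\centering\small\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}\hline
Method & Error w.p.\ $3/4$ & Sent by each machine\\\hline
Sign-fixed averaging \cite[Thm.~4]{GSS} & $\tilde O(\erm+\Gamma^2)$ & 1 vector\\
Shift-and-Invert \cite[Thm.~6]{GSS} & $(1+o(1))\erm$ & $\tilde O(1+\Gamma^{1/4})$ vectors\\\hline
Random probes (Thm.~\ref{thm:main}) & $O(\erm)$ & 1 vector\\
One-bit measurements (Thm.~\ref{thm:bits}) & $O(\erm/\ln d)$ & $d$ bits\\
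Random probes and correction (Thm.~\ref{thm:multi}) & $(1+o(1))\erm$ & 2 vectors\\
Common inputs only (Thm.~\ref{thm:common}) & $(1+o(1))\erm$ & $\tilde O(1+\Gamma^{1/5})$ vectors\\\hline
\end{tabular}
\caption{Error and communication in the regime $\erm=o(1)$.}\label{tab}
\end{table}

\subsubsection{New results}
\paragraph{One round for every sample size.}
One matrix-vector product per machine gives error $O(\erm(p)\ln(5/p))$ with probability $1-p$, for all $m,n,d,\delta$ (Theorem~\ref{thm:main}). At any fixed confidence level this removes the term $\Gamma^2$ from the one-round bound of \cite{GSS}.

\paragraph{Optimal error from an optimal number of bits.}
With shared randomness, one message of $B$ bits per machine gives expected error $O\big(\frac{b^2}{\delta^2mn}(1+\frac dB)\big)$ (Theorem~\ref{thm:bits}). No amount of communication improves the order of the error obtained at $B=d$. When $\delta=\Theta(b)$ and $m$ is large, $\Omega(d)$ bits are necessary to obtain it (Theorem~\ref{thm:lb}).

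\paragraph{Fast computation of the ERM.}
For fixed $p$ and small $\erm$, $t$ products per machine give $\sin^2(\bw,\hv_1)\le(C\erm)^t$, where $C$ is a constant (Theorem~\ref{thm:multi}). If all machines must use a common input, we can still reduce the worst-case number of rounds from $\tilde O(m^{1/4})$ to $\tilde O(m^{1/5})$ (Theorem~\ref{thm:common}).

\subsubsection{Earlier algorithms}
\paragraph{Aggregating local solutions.}
Fan, Wang, Wang and Zhu \cite{FWWZ} average local spectral projectors, and Charisopoulos, Benson and Damle \cite{CBD} average aligned local bases. For general distributions, both bounds contain a term that is quadratic in the local error and does not decay with $m$. In \cite{FWWZ} it disappears under a symmetry assumption on $\mathcal D$, provided $n$ is large enough. Bhaskara and Wijewardena \cite{BW} improve the way the required $n$ depends on the eigengaps.

When $\lambda_1\ll b$, the ERM is more accurate than the worst-case rate $b^2/(\delta^2mn)$, and the variance terms of \cite{FWWZ,CBD} for sub-Gaussian data reflect this. Our bound for a single vector does not. Theorem~\ref{thm:multi} converges to the ERM, and so inherits any such refinement.

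\paragraph{Iterative methods.}
Chen, Lee, Li and Yang \cite{CLLY} and Huang and Pan \cite{HP} obtain fast linear convergence when the local samples are large enough. Li, Zhang and Zhou \cite{LZZ} study the Gaussian spiked model with spikes of constant size and $n$ proportional to $d$. There, two rounds are efficient if the spikes are visible locally, and about $\log m$ rounds suffice otherwise. Our Theorem~\ref{thm:multi} constrains only the total sample size $mn$, and its round count does not grow as the gap shrinks.

\paragraph{Sketching and quantization.}
Multiplying a matrix by random vectors is a standard way to approximate it \cite{HMT}. Shen, Lu and Lin \cite{SLL} use it for distributed PCA with the same probes on all machines, and recover the centralized rate with order $d$ probes. Compression relative to a nearby vector known to the server was studied for mean estimation by Davies et al.\ \cite{Davies} and by Mayekar, Suresh and Tyagi \cite{MST}. Section~\ref{sec:bits} builds on their modulo quantizers.

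\section{Single-Round Algorithms via Independent Random Probes}\label{sec:single}

\subsection{One matrix-vector product per machine}
Machine $i$ draws $\bg_i\in\{-1,1\}^d$ with uniform, 4-wise independent coordinates, independently of everything else. Such a vector can be generated from $O(\log d)$ random bits \cite{AMS}. It satisfies $\E\bg\bg^\top=\I$ and $\E(\ba^\top\bg)^4\le3\|\ba\|^4$. By Cauchy--Schwarz,
\begin{equation}\label{eq:four}
\E\big[(\ba^\top\bg)^2(\bc^\top\bg)^2\big]\le3\|\ba\|^2\|\bc\|^2\qquad\text{for all }\ba,\bc\in\reals^d.
\end{equation}

Given $\hX_i\bg_i$, machine 1 can form $\bz_i=(\hX_i-\hX_1)\bg_i$. The matrix $\bz_i\bg_i^\top$ is an unbiased estimate of $\X-\hX_1$, but its variance can be too large by a factor $d$. We repair this using symmetry. In any orthonormal basis, entry $(j,k)$ of the target has two estimates, $z_jg_k$ and $z_kg_j$, and we keep the one that uses the less noisy coordinate of $\bz$. Half of the messages serve to find a basis ordered by noise level. The other half are averaged with Minsker's matrix version \cite{Minsker} of Catoni's estimator \cite{Catoni}. It uses the odd function
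\[
\psi(t)=\operatorname{sign}(t)\ln(1+|t|+t^2/2),\qquad\text{for which}\quad e^{\psi(t)}\le1+t+t^2/2\quad(t\in\reals).
\]

\begin{algorithm}[h]
\caption{One-round covariance estimation ($b=1$; if $m\le2$, return $\tX=\hX_1$)}\label{alg:main}
\begin{algorithmic}[1]
\STATE Each machine $i\ge2$ sends $\hX_i\bg_i$ and the seed of $\bg_i$. The remaining steps run on machine 1.
\STATE Set $\sigma=\big(1+\sqrt{\ln(5/p)}\big)/\sqrt n$, \ $K=30\sigma^2$, \ $L=\ln(5d/p)$, \ $h=\lfloor(m-1)/2\rfloor$.
\STATE Set $r=\min\{d,\lfloor h/L\rfloor\}$ and $\nu=\frac15\sqrt{L/(Kh)}$. Fix disjoint $I_1,I_2\subseteq\{2,\dots,m\}$ of size $h$.
\STATE Form $\bz_i=(\hX_i-\hX_1)\bg_i$ and $\hat\bS=\frac1h\sum_{i\in I_1}\bz_i\bz_i^\top\mathbf 1\{\|\bz_i\|^2\le K\}$.
\STATE Find an orthonormal eigenbasis $\bu_1,\dots,\bu_d$ of $\hat\bS$, with eigenvalues $s_1\ge\dots\ge s_d$.
\STATE Let $\omega_{jk}=1$ if $k\le r$ and $j>k$, let $\omega_{kk}=\frac12$ if $k\le r$, and let $\omega_{jk}=0$ otherwise.
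\STATE For $i\in I_2$, form $\T_i=\sum_{j,k}\omega_{jk}(\bu_j^\top\bz_i)(\bu_k^\top\bg_i)\,\bu_j\bu_k^\top$ and $\Z_i=\T_i+\T_i^\top$.
\STATE Return $\tX=\hX_1+\frac1{h\nu}\sum_{i\in I_2}\psi(\nu\Z_i)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $m,n\ge1$ and $p\in(0,1)$, and put
\begin{equation}\label{eq:rho}
\rho=300\,b\sqrt{\frac{\ln(5/p)\ln(5d/p)}{mn}}.
\end{equation}
With probability at least $1-p$, both $\|\tX-\X\|\le\rho$ and $\|\hX-\X\|\le\rho$. On this event, any leading unit eigenvector $\tv$ of $\tX$ satisfies
\[
1-(\tv^\top\bv_1)^2\le\frac{4\rho^2}{\delta^2}=O\left(\frac{b^2\ln(5/p)\ln(5d/p)}{\delta^2mn}\right).
\]
\end{theorem}

The proof rests on three lemmas. In all three we condition on the sample of machine 1, write $\M=\X-\hX_1$, and assume $\|\M\|_F\le\sigma$. The pairs $(\bz_i,\bg_i)$, $i\ge2$, are then i.i.d., so we drop the index $i$. Put $\N=\hX_i-\X$ and $\bE=\M+\N$, so that $\bz=\bE\bg$. Since $\sigma^2\ge4/n$, Lemma~\ref{lem:frob} gives
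\begin{equation}\label{eq:S}
\bS:=\E\bz\bz^\top=\E\bE^2=\M^2+\E\N^2,\qquad\Tr\bS\le\sigma^2+\frac1n\le\frac K{24}.
\end{equation}

\begin{lemma}[Fourth moments]\label{lem:moment}
$\E\big[\|\bz\|^2\bz\bz^\top\big]\preceq\frac K2\bS$.
\end{lemma}
\begin{proof}
Write $\N=\frac1n\sum_j\W_j$, where $\W_j=\bx_j\bx_j^\top-\X$. These matrices are independent and centered. From $\|\W_j\|_F^2=\|\bx_j\|^4-2\bx_j^\top\X\bx_j+\|\X\|_F^2$ we get $\|\W_j\|_F^2\le2$ and $\E\|\W_j\|_F^2\le1$. Fix $\ba$, let $q=\E\|\W_1\ba\|^2$, and expand
\[
\E\big[\|\N\|_F^2\|\N\ba\|^2\big]=\frac1{n^4}\sum_{j,k,j',k'}\E\big[\langle\W_j,\W_k\rangle\langle\W_{j'}\ba,\W_{k'}\ba\rangle\big].
\]
A term vanishes if some index occurs exactly once. The $n$ terms with four equal indices are each at most $2q$. Each of the remaining $3n(n-1)$ terms is bounded by $q\,\E\|\W_1\|_F^2$ or by $(\E[\|\W_1\|_F\|\W_1\ba\|])^2$, and hence by $q$. The whole expression is therefore at most $3q/n^2=\frac3n\E\|\N\ba\|^2$.

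Now use $\|\bE\|_F^2\le2\sigma^2+2\|\N\|_F^2$, and then $\|\bE\ba\|^2\le2\|\M\ba\|^2+2\|\N\ba\|^2$:
\[
\E\big[\|\bE\|_F^2\|\bE\ba\|^2\big]\le2\sigma^2\ba^\top\bS\ba+\frac4n\|\M\ba\|^2+\frac{12}n\E\|\N\ba\|^2\le5\sigma^2\ba^\top\bS\ba.
\]
Applying \eqref{eq:four} to each coordinate of $\bz$, with $\bE$ fixed, gives
\[
\E\big[\|\bz\|^2(\ba^\top\bz)^2\big]\le3\,\E\big[\|\bE\|_F^2\|\bE\ba\|^2\big]\le15\sigma^2\ba^\top\bS\ba.\qedhere
\]
\end{proof}

We may have $h\ll d$, so $\hat\bS$ need not be a good estimate of $\bS$. A one-sided comparison is enough.

\begin{lemma}[Ordering the noise]\label{lem:basis}
We always have $js_j\le K$ for all $j$. With probability at least $1-p/5$,
\begin{equation}\label{eq:dom}
\bS\preceq4\hat\bS+\frac{4KL}h\I.
\end{equation}
\end{lemma}
\begin{proof}
The first claim holds because $js_j\le\Tr\hat\bS\le K$. Let $\Y=\bz\bz^\top\mathbf 1\{\|\bz\|^2\le K\}$. By Lemma~\ref{lem:moment},
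\[
\E\Y\succeq\bS-\frac1K\E\big[\|\bz\|^2\bz\bz^\top\big]\succeq\frac12\bS.
\]
Since $0\preceq\Y\preceq K\I$ and $e^{-t}\le1-t/2$ on $[0,1]$, we obtain $\E e^{-\Y/K}\preceq\I-\bS/(4K)$. Theorem~\ref{thm:laplace} then gives $-h\hat\bS/K\preceq-h\bS/(4K)+L\I$ with probability at least $1-p/5$. This is \eqref{eq:dom}.
\end{proof}

The next lemma is the main step. Coordinate $j$ of $\bz$ has variance $O(K/j+KL/h)$, and it is used in at most $\min\{j,r\}$ entries of $\T$. The product of these two quantities is $O(K)$.

\begin{lemma}[Bias and variance]\label{lem:var}
Condition also on the messages from $I_1$, and suppose \eqref{eq:dom} holds. Then
\[
\|\E\Z-\M\|\le\sqrt{8KL/h}\qquad\text{and}\qquad\E\Z^2\preceq50K\,\I.
\]
\end{lemma}
\begin{proof}
Let $\bP=\sum_{j>r}\bu_j\bu_j^\top$. The sum $\omega_{jk}+\omega_{kj}$ equals $1$ if $\min\{j,k\}\le r$, and $0$ otherwise. Since $\E\bz\bg^\top=\M$ is symmetric, it follows that $\E\Z=\M-\bP\M\bP$. If $r=d$, there is no bias. Otherwise $r+1>h/L$, so $s_{r+1}\le KL/h$. By \eqref{eq:S} and \eqref{eq:dom},
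\[
\|\bP\M\bP\|^2\le\|\bP\M^2\bP\|\le\|\bP\bS\bP\|\le4s_{r+1}+\frac{4KL}h\le\frac{8KL}h.
\]

For the variance, fix a unit vector $\ba=\sum_ja_j\bu_j$. Each vector $\sum_k\omega_{jk}a_k\bu_k$ has norm at most $1$, so \eqref{eq:four} gives
\[
\E\|\T\ba\|^2=\sum_j\E\Big[(\bu_j^\top\bE\bg)^2\Big(\sum_k\omega_{jk}a_k\bu_k^\top\bg\Big)^2\Big]\le3\sum_j\E\|\bE\bu_j\|^2=3\Tr\bS\le\frac K8.
\]
Next let $\bc_k=\sum_j\omega_{jk}a_j\bu_j$. We apply \eqref{eq:four}, then \eqref{eq:dom}, and then $\sum_k\omega_{jk}^2\le\min\{j,r\}$:
\begin{align*}
\E\|\T^\top\ba\|^2&=\sum_k\E\big[(\bu_k^\top\bg)^2(\bc_k^\top\bE\bg)^2\big]\le3\sum_k\bc_k^\top\bS\bc_k\\
&\le3\sum_ja_j^2\min\{j,r\}\Big(4s_j+\frac{4KL}h\Big)\le24K.
\end{align*}
The last step uses $js_j\le K$ and $r\le h/L$. Hence $\ba^\top(\E\Z^2)\ba\le2\E\|\T\ba\|^2+2\E\|\T^\top\ba\|^2\le50K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:frob}, the events $\|\M\|_F\le\sigma$ and $\|\hX-\X\|\le\sigma/\sqrt m\le\rho$ each fail with probability at most $p/5$. If $m\le2$, then $\sigma\le\rho$ and both matrix bounds follow. Assume $m\ge3$, so that $h\ge m/4$.

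Condition on machine 1 and on the messages from $I_1$, and suppose that $\|\M\|_F\le\sigma$ and \eqref{eq:dom} hold. By Lemma~\ref{lem:var}, for either sign,
\[
\E e^{\pm\psi(\nu\Z)}\preceq\I\pm\nu\E\Z+25\nu^2K\,\I=\I\pm\nu\E\Z+\frac Lh\I.
\]
Two applications of Theorem~\ref{thm:laplace} show that, except with probability $2p/5$,
\[
\Big\|\frac1{h\nu}\sum_{i\in I_2}\psi(\nu\Z_i)-\E\Z\Big\|\le\frac{2L}{h\nu}=10\sqrt{\frac{KL}h}.
\]
Adding the bias from Lemma~\ref{lem:var}, and using $\sigma\le2\sqrt{\ln(5/p)/n}$, we get
\[
\|\tX-\X\|\le13\sqrt{KL/h}\le13\sqrt{120}\,\sigma\sqrt{L/m}\le\rho.
\]
We have excluded five events of probability at most $p/5$ each. Theorem~\ref{thm:dk} gives the eigenvector bound.
\end{proof}

\paragraph{Remark.} The algorithm does not use $\delta$. The same messages also estimate the top $k$ eigenspace for every $k$ with $\lambda_k>\lambda_{k+1}$. By \cite[Theorem 2]{YWS}, the Frobenius $\sin\Theta$ error is at most $2\sqrt k\rho/(\lambda_k-\lambda_{k+1})$.

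\subsection{Messages of $d$ bits}\label{sec:bits}
We now allow arbitrary messages and shared randomness. The first ingredient is an unbiased one-bit estimate of the difference between two numbers held by different machines. It combines modulo quantization and shared dithering \cite{Davies,MST} with debiasing by a randomly chosen scale \cite{RG}. We prove it in the appendix.

\begin{lemma}[One-bit differences]\label{lem:bit}
There is a scheme with shared randomness in which a sender who knows $y\in\reals$ transmits one bit, and a receiver who knows $y'\in\reals$ outputs a number $D$, with the following properties. The law of $D$ depends only on $t=y-y'$, $\E D=t$, and $\E D^2\le16+330|t|^3$.
\end{lemma}

For $2\le i\le m$ and $1\le j\le B$, let $\bG_{ij}$ be independent shared $d\times d$ matrices with i.i.d.\ standard Gaussian entries. Machines $i$ and $1$ run an independent copy of Lemma~\ref{lem:bit} on $y=\sqrt n\langle\bG_{ij},\hX_i\rangle$ and $y'=\sqrt n\langle\bG_{ij},\hX_1\rangle$, with output $D_{ij}$. Machine 1 returns a leading unit eigenvector $\bw$ of
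\[
\bar\X=\hX_1+\frac1{mB\sqrt n}\sum_{i=2}^m\sum_{j=1}^BD_{ij}\,\frac{\bG_{ij}+\bG_{ij}^\top}2.
\]

\begin{theorem}\label{thm:bits}
For all $m,n,B\ge1$, this protocol uses one round and $B$ bits per machine. For a universal constant $C$, it satisfies
\[
\E\|\bar\X-\hX\|^2\le\frac{Cb^2d}{Bmn}\qquad\text{and}\qquad\E\big[1-(\bw^\top\bv_1)^2\big]\le\frac{Cb^2}{\delta^2mn}\Big(1+\frac dB\Big).
\]
\end{theorem}
\begin{proof}
Condition on all samples. Write $\sqrt n(\hX_i-\hX_1)=\tau_i\bU_i$, where $\tau_i\ge0$ and $\|\bU_i\|_F=1$. Then $mB\sqrt n(\bar\X-\hX)$ is the symmetric part of
\[
\A=\sum_{i,j}(D_{ij}\bG_{ij}-\tau_i\bU_i).
\]
Let $\gamma_{ij}=\langle\bG_{ij},\bU_i\rangle$, let $\gamma'_{ij}$ be fresh standard Gaussians, and put $\bG'_{ij}=\bG_{ij}+(\gamma'_{ij}-\gamma_{ij})\bU_i$. By Lemma~\ref{lem:bit}, the law of $D_{ij}$ given $\bG_{ij}$ depends only on $\tau_i\gamma_{ij}$. Therefore $\bG'_{ij}$ is a standard Gaussian matrix independent of $(\gamma_{ij},D_{ij})$. The lemma also gives
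\[
\E[D_{ij}\gamma_{ij}]=\tau_i,\qquad\E\big[D_{ij}^2(1+\gamma_{ij}^2)\big]=O(1+\tau_i^3).
\]
Split $\A$ as
\[
\A=\sum_{i,j}D_{ij}\bG'_{ij}+\sum_{i,j}\big(D_{ij}(\gamma_{ij}-\gamma'_{ij})-\tau_i\big)\bU_i.
\]
Given the $D_{ij}$, the first sum is distributed as $(\sum D_{ij}^2)^{1/2}\bG$ for a standard Gaussian matrix $\bG$, and $\E\|\bG\|^2=O(d)$ \cite[Section 4.4]{Vershynin}. The second sum has independent centered terms, so its expected squared Frobenius norm is at most $\sum\E[D_{ij}^2(1+\gamma_{ij}^2)]$. Together these give $\E\|\A\|^2=O\big(dB\sum_i(1+\tau_i^3)\big)$.

Now average over the samples. The tail bound of Lemma~\ref{lem:frob} gives $\E\tau_i^3=O(1)$, which proves the first claim. The second follows from the first, the bound $\E\|\hX-\X\|^2\le1/(mn)$, and Theorem~\ref{thm:dk}.
\end{proof}

\subsection{Lower bound for all protocols}\label{sec:lb}
We allow any number of rounds and shared randomness. The machines write bits on a public board, whose contents determine who writes next. Machine 1 may write without limit, and every other machine writes at most $B$ bits in total.

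\begin{theorem}\label{thm:lb}
Let $d\ge2$, $m,n,B\ge1$ and $0<\delta\le b/4$. For every such protocol there is a distribution with $\|\bx\|^2\le b$ and eigengap at least $\delta$ on which the output satisfies
\[
\E\big[1-(\bw^\top\bv_1)^2\big]=\Omega\left(\min\left\{1,\ \frac{b^2}{\delta^2mn}+\frac b{\delta n(1+mB/d)}\right\}\right).
\]
\end{theorem}
The proof, in the appendix, applies the Fisher information method of Barnes, Han and \"Ozg\"ur \cite{BHO}. The first term shows that Theorem~\ref{thm:bits} with $B=d$ is minimax optimal up to a constant. If $\delta=\Theta(b)$, the better of Theorem~\ref{thm:bits} and the leading eigenvector of $\hX_1$ is optimal for every $B$. We do not determine the optimal error when both $\delta\ll b$ and $B\ll d$.

\section{Multi-round Algorithms for the Centralized Solution}\label{sec:multi}
We turn to approximating $\hv_1$ itself, which is the task solved in \cite[Theorem 6]{GSS}. Machine 1 can compute $\hX\bw$ by broadcasting $\bw$ and averaging the replies $\hX_i\bw$.

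\subsection{A correction step}
Let $(\tilde\lambda,\tv)$ be a leading eigenpair of $\tX$, with $\|\tv\|=1$. Let $\bR$ be the pseudo-inverse of $\tilde\lambda\I-\tX$, and let $\bD=\hX-\tX$. Define
\begin{equation}\label{eq:iter}
F(\bw)=\tv+\bR\big(\bD\bw-(\tv^\top\bD\bw)\bw\big),\qquad\bw_1=\tv,\qquad\bw_{t+1}=F(\bw_t).
\end{equation}
Each step needs one product with $\hX$. Iterations of this kind are classical in perturbation theory \cite{Stewart}, and we include the short analysis.

\begin{lemma}\label{lem:iter}
If $\|\tX-\X\|\le\rho$ and $\|\hX-\X\|\le\rho$ with $\rho\le\delta/20$, then $\sin(\bw_t,\hv_1)\le(8\rho/\delta)^t$ for all $t\ge1$.
\end{lemma}
\begin{proof}
By Weyl's inequality, $\tX$ has gap at least $0.9\delta$. Hence $\|\bR\|\|\bD\|\le\beta:=2\rho/(0.9\delta)\le1/9$. Let $\mathcal B=\{\tv+\bu:\bu\perp\tv,\ \|\bu\|\le1\}$. For $\bw\in\mathcal B$ we have $\|\bw\|\le\sqrt2$ and, since $\bR\tv=0$, also $\|\bR\bw\|\le\|\bR\|$. Thus $\|F(\bw)-\tv\|\le2\sqrt2\beta\le1$, and $F$ maps $\mathcal B$ into itself. For $\bw,\bw'\in\mathcal B$,
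\[
F(\bw)-F(\bw')=\bR\bD(\bw-\bw')-\big(\tv^\top\bD(\bw-\bw')\big)\bR\bw-(\tv^\top\bD\bw')\bR(\bw-\bw').
\]
So $F$ is Lipschitz on $\mathcal B$ with constant $(2+\sqrt2)\beta\le8\rho/\delta$.

Theorem~\ref{thm:dk} gives $\sin(\tv,\hv_1)\le2\beta\le2/9$. The vector $\bw^*=\hv_1/(\tv^\top\hv_1)$ therefore satisfies $\|\bw^*-\tv\|\le3\beta\le8\rho/\delta$, and it lies in $\mathcal B$. Multiplying $\hX\bw^*=\hat\lambda_1\bw^*$ by $\tv^\top$ gives $\hat\lambda_1=\tilde\lambda+\tv^\top\bD\bw^*$. Consequently
\[
(\tilde\lambda\I-\tX)\bw^*=\bD\bw^*-(\tv^\top\bD\bw^*)\bw^*.
\]
Applying $\bR$ shows that $F(\bw^*)=\bw^*$. Since $\|\bw_t\|\ge1$, we conclude that $\sin(\bw_t,\hv_1)\le\|\bw_t-\bw^*\|\le(8\rho/\delta)^t$.
\end{proof}

\subsection{Combining the two stages}
\begin{theorem}\label{thm:multi}
Let $\rho$ be as in \eqref{eq:rho}. Suppose that $\rho\le\delta/20$, that is, $mn\ge Cb^2\delta^{-2}\ln(5/p)\ln(5d/p)$ for a universal constant $C$. Run Algorithm~\ref{alg:main} and then the iteration \eqref{eq:iter}. Computing $\bw_t$ takes $t$ matrix-vector products per machine, and with probability at least $1-p$,
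\[
\sin^2(\bw_t,\hv_1)\le\left(\frac{64\rho^2}{\delta^2}\right)^t\le6^{-t}\qquad\text{for all }t\ge1.
\]
In particular, $\lceil\log_6(1/\epsilon)\rceil$ products give accuracy $\epsilon\in(0,1)$, and two products give
\[
\sin(\bw_2,\bv_1)\le\sin(\hv_1,\bv_1)+64\rho^2/\delta^2.
\]
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:iter} on the event of Theorem~\ref{thm:main}. The last claim is the triangle inequality.
\end{proof}
For fixed $p$ we have $\rho^2/\delta^2=O(\erm)$. So whenever $\hv_1$ has error at most $\erm$, the vector $\bw_2$ has error at most $\erm(1+O(\sqrt{\erm}))$ on this event.

\subsection{Algorithms restricted to a common input}\label{sec:common}
Suppose finally that machine 1 sees only its own sample and products with $\hX$. We use the following form of the Shift-and-Invert guarantee.

\begin{lemma}[{\cite[Lemmas 5--7]{GSS}}]\label{lem:si}
Suppose machine 1 knows numbers $\tilde\delta\in[\hat\delta/2,3\hat\delta/4]$ and $\mu\ge\|\hX-\hX_1\|$, where $\hat\delta>0$. Then with probability at least $1-p$ it finds $\bw$ with $\sin^2(\bw,\hv_1)\le\epsilon$, using $\tilde O\big((1+\mu/\hat\delta)^{1/2}\big)$ products with $\hX$.
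\end{lemma}

The choice $\mu=\tilde O(b/\sqrt n)$ in \cite{GSS} gives $\tilde O(1+\Gamma^{1/4})$ products. But $\mu$ needs to be that large only if $\lambda_1$ is comparable to $b$. In that case few eigenvalues can be close to $\lambda_1$, and the Lanczos method is fast. Balancing the two methods improves the exponent, as we prove in the appendix.

\begin{theorem}\label{thm:common}
Suppose that $mn\ge Cb^2\delta^{-2}\ln(d/p)$ for a large enough universal constant $C$, and that $\tilde\delta$ is given as in Lemma~\ref{lem:si}. With probability at least $1-p$, machine 1 can find $\bw$ with $\sin^2(\bw,\hv_1)\le\epsilon$ using $\tilde O(1+\Gamma^{1/5})\le\tilde O(m^{1/5})$ products with $\hX$.
\end{theorem}
We do not know whether the exponent $1/5$ is optimal for this restricted class.

\appendix

\section{Proofs Deferred from Section~\ref{sec:single}}

\subsection{Proof of Lemma~\ref{lem:bit}}
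\begin{proof}
Let $\phi$ be the 4-periodic function with $\phi(t)=t$ on $[-1,1]$ and $\phi(t)=2-t$ on $[1,3]$. Let $\chi(t)=2\phi(t/2)-\phi(t)$. Both functions are 8-periodic and linear between consecutive integers. Moreover $|\phi|\le1$, $|\chi|\le3$, and $\chi=0$ on $[-1,1]$.

Put $(f_0,q_0)=(\phi,1)$, and $(f_\ell,q_\ell)=(\chi,2^{\ell-1})$ for $\ell\ge1$. The sum $\sum_{\ell=0}^Nq_\ell f_\ell(t/q_\ell)$ telescopes to $2^N\phi(t/2^N)$, which equals $t$ for large $N$. Hence
\begin{equation}\label{eq:tele}
\sum_{\ell\ge0}q_\ell f_\ell(t/q_\ell)=t.
\end{equation}

The parties share three independent variables: a level $\ell\ge0$ drawn with probability $\pi_\ell=2^{-\ell-1}$, a uniform $U\in[0,1)$, and a uniform $c\in\{0,\dots,7\}$. The sender computes $J=\lfloor y/q_\ell+U\rfloor$ and transmits $\zeta=\mathbf 1\{J\equiv c\pmod8\}$. The receiver computes $J'=\lfloor y'/q_\ell+U\rfloor$ and outputs
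\[
D=\frac{8q_\ell}{\pi_\ell}\,\zeta\,f_\ell(c-J')=\frac{8q_\ell}{\pi_\ell}\,\zeta\,f_\ell(J-J').
\]
The bit $\zeta$ has mean $1/8$ and is independent of $(\ell,U)$. Also $J-J'=\lfloor t/q_\ell+U'\rfloor$, where the fractional part $U'$ of $y'/q_\ell+U$ is uniform given $\ell$. So the law of $D$ depends only on $t$. Linearity between integers gives $\E[f_\ell(J-J')\mid\ell]=f_\ell(t/q_\ell)$.

If $\ell\ge1$ and $q_\ell\ge|t|$, then $J-J'\in\{-1,0,1\}$ and $D=0$. Only finitely many levels therefore contribute, and \eqref{eq:tele} gives $\E D=t$. Since $1/\pi_\ell=4q_\ell$ for $\ell\ge1$,
\[
\E D^2\le16+\sum_{\ell\ge1:\ q_\ell<|t|}288\,q_\ell^3\le16+330|t|^3.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lb}}
\begin{proof}
\emph{The distributions.} Fix $1\le k\le d-1$. We work in $\reals^{k+1}$ and set any other coordinates to zero. Put
\[
a=\sqrt{\tfrac1{4k}+2\delta},\qquad\alpha=\frac\delta{40a}\le\frac a{80}.
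\]
For $\bth\in[-\alpha,\alpha]^k$, let $\boldsymbol\xi\in\{-1,1\}^k$ have independent coordinates and mean $\bth$. Let $\bx=(a,\boldsymbol\xi/(2\sqrt k))$, so that $\|\bx\|^2=a^2+1/4\le1$. Denote its covariance matrix by $\X_\bth$. Then
\[
\X_{\bth'}-\X_\bth=\begin{pmatrix}0&\bc^\top\\\bc&\bC\end{pmatrix},\qquad\bc=\frac{a(\bth'-\bth)}{2\sqrt k},\qquad\|\bC\|\le\frac{\|\bth'\bth'^\top-\bth\bth^\top\|_F}{4k}\le\frac\alpha a\|\bc\|.
\]
Hence $\|\X_{\bth'}-\X_\bth\|\le2\|\bc\|$. In particular, every $\X_\bth$ is within $a\alpha=\delta/40$ of $\X_{\mathbf 0}=\frac1{4k}\I+2\delta\be_1\be_1^\top$. It follows that each $\X_\bth$ has gap at least $\delta$, and that the eigenvalues of all these matrices lie in one interval of length $3\delta$. By Theorem~\ref{thm:dk}, the leading eigenvector $\bv_\bth$ satisfies $\sin(\bv_\bth,\be_1)\le1/40$. With a suitable sign, $\|\bv_\bth-\be_1\|\le1/20$.

\emph{Reduction to estimating $\bth$.} Let $\bP=\I-\bv_\bth\bv_\bth^\top$. Since $\bP$ commutes with $\X_\bth$,
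\[
\bP(\X_{\bth'}-\X_\bth)\bv_{\bth'}=\big(\lambda_1(\X_{\bth'})\I-\X_\bth\big)\bP\bv_{\bth'}.
\]
The right side has norm at most $3\delta\sin(\bv_\bth,\bv_{\bth'})$. The left side differs from $(\I-\be_1\be_1^\top)(\X_{\bth'}-\X_\bth)\be_1=(0,\bc)$ by at most $2\|\bc\|(\frac1{40}+\frac1{20})\le\|\bc\|/2$. Therefore $\sin(\bv_\bth,\bv_{\bth'})\ge\|\bc\|/(6\delta)$. Given the output $\bw$, let $\hat\bth$ minimize $\sin(\bw,\bv_{\hat\bth})$ over the cube. The triangle inequality gives
\begin{equation}\label{eq:red}
\sin(\bw,\bv_\bth)\ge\frac{a\|\hat\bth-\bth\|}{24\delta\sqrt k}.
\end{equation}

\emph{Fisher information.} Reveal machine 1's sample and all of the protocol's random choices to everyone. Let $\mathcal O$ consist of these and the transcript. Once the revealed variables are fixed, the protocol is deterministic. The inputs that produce a given transcript then form a product set $A_2\times\dots\times A_m$. So the samples of different machines are independent given $\mathcal O$.

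Let $\bs_i\in\reals^k$ be the score of machine $i$'s sample. Its $j$th coordinate is a sum of $n$ independent copies of $(\xi_j-\theta_j)/(1-\theta_j^2)$. Since $\alpha\le1/2$, we have $\E\|\bs_i\|^2\le2nk$, and Hoeffding's lemma gives $\E e^{\bu^\top\bs_i}\le e^{n\|\bu\|^2}$. For an event $A$, Jensen's inequality yields $\bu^\top\E[\bs_i\mid A]\le n\|\bu\|^2+\ln(1/\Pr(A))$. Optimizing over $\bu$, we obtain
\[
\|\E[\bs_i\mid A]\|^2\le4n\ln(1/\Pr(A)).
\]
If everything except the sample of machine $i\ge2$ is fixed, the possible sets $A_i$ partition its sample space into at most $2^B$ parts. The entropy of such a partition is at most $B\ln2$, so $\E\ln(1/\Pr(A_i))\le B\ln2$. Thus $\E\|\E[\bs_i\mid\mathcal O]\|^2\le3n\min\{k,B\}$ for $i\ge2$.

The score of $\mathcal O$ is $\sum_{i=1}^m\E[\bs_i\mid\mathcal O]$. By conditional independence, the expected inner product of terms $i\ne j$ equals $\E\langle\bs_i,\bs_j\rangle=0$. The Fisher information of $\mathcal O$ therefore has trace at most
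\[
\mathcal I=3nk\,m_k,\qquad m_k:=1+(m-1)\min\{1,B/k\}.
\]

\emph{Conclusion.} The van Trees inequality, in the form \cite[Eq.~(8)]{BHO}, states that $\sup_\bth\E\|\hat\bth-\bth\|^2\ge k^2/(\mathcal I+k\pi^2/\alpha^2)$. With \eqref{eq:red}, this gives
\[
\sup_\bth\E\sin^2(\bw,\bv_\bth)\ge\frac{a^2}{576\,\delta^2(3nm_k+\pi^2/\alpha^2)}=\Omega\left(\min\left\{1,\frac{a^2}{\delta^2nm_k}\right\}\right).
\]
For $k=1$ we have $a^2\ge1/4$ and $m_k=m$. For $k=d-1$ we have $a^2\ge2\delta$ and $m_k\le1+2mB/d$. The larger of the two resulting bounds proves the theorem.
\end{proof}

\section{Proofs Deferred from Section~\ref{sec:multi}}

\subsection{Proof of Theorem~\ref{thm:common}}
\begin{proof}
We use a bounded number of events, each with failure probability a small constant multiple of $p$. By Lemma~\ref{lem:frob}, we may assume $\|\hX-\X\|\le\delta/4$. Then $\hat\delta=\Theta(\delta)$ and $\hat\lambda_1=\Theta(\lambda_1)$. We may also assume that a uniformly random unit vector $\bw_0$ has $(\bw_0^\top\hv_1)^2=\Omega(p^2/d)$. For a suitable $s=O(\ln(d/p))$, this gives $\|\hX^s\bw_0\|^{1/s}\in[\hat\lambda_1/2,\hat\lambda_1]$. Machine 1 thus learns $\kappa:=1/\lambda_1$ up to a constant factor, and can choose the cheaper of the following two methods.

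\emph{A method with $\tilde O(\kappa)$ products.} We use the standard device of placing polynomial roots at outlying eigenvalues \cite{AL}. Let $J=\{j\ge2:\hat\lambda_j>\hat\lambda_1/2\}$, where the $\hat\lambda_j$ are the eigenvalues of $\hX$. Since $\Tr\hX\le1$, we have $|J|=O(\kappa)$. The polynomial
\[
Q(t)=\Big(\frac t{\hat\lambda_1}\Big)^{N}\prod_{j\in J}\frac{t-\hat\lambda_j}{\hat\lambda_1-\hat\lambda_j}
\]
has $Q(\hat\lambda_1)=1$ and $|Q(\hat\lambda_j)|\le2^{-N}\hat\delta^{-|J|}$ for all $j\ge2$. For a suitable $N=\tilde O(\kappa)$, we get $\sin^2(Q(\hX)\bw_0,\hv_1)\le\epsilon\hat\delta$. The Rayleigh quotient of $Q(\hX)\bw_0$ is then at least $\hat\lambda_1-\epsilon\hat\delta$. The same holds for the maximizer $\bw$ of the Rayleigh quotient over the span of $\bw_0,\hX\bw_0,\dots,\hX^{N'}\bw_0$, for any $N'\ge N+|J|$. This implies $\sin^2(\bw,\hv_1)\le\epsilon$, and $\bw$ can be computed with $\tilde O(\kappa)$ products.

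\emph{A method with $\tilde O(1+(\Gamma/\kappa)^{1/4})$ products.} If $\kappa=\Omega(n)$, use the usual Lanczos bound of $\tilde O(\sqrt{\lambda_1/\delta})$ products \cite[Section 2.2.2]{GSS}. It suffices because $\lambda_1^2/\delta^2=\Gamma n/\kappa^2=O(\Gamma/\kappa)$. If $\kappa=O(n)$, note that $\|\bx\bx^\top-\X\|\le1$ and $\E(\bx\bx^\top-\X)^2\preceq\lambda_1\I$. The matrix Bernstein inequality \cite[Theorem 1.4]{Tropp}, applied to $\hX_1$ and to $\hX$, gives
\[
\|\hX-\hX_1\|=O\left(\sqrt{\frac{\lambda_1\ln(d/p)}n}+\frac{\ln(d/p)}n\right)=\tilde O\left(\frac1{\sqrt{\kappa n}}\right).
\]
So Lemma~\ref{lem:si} applies with $\mu/\hat\delta=\tilde O(\sqrt{\Gamma/\kappa})$.

Finally, $\min\{\kappa,(\Gamma/\kappa)^{1/4}\}\le\Gamma^{1/5}$, and the assumption on $mn$ gives $\Gamma\le m$.
\end{proof}

\end{document}
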